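\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\textup{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{Structured Coordinate Ascent Variational Inference\\ up to the Spatial Mixing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise the Markov random fields for which coordinate ascent variational inference over local Bayesian networks converges rapidly. The setting is that of bounded interactions, general spin spaces, and graphs of subexponential growth. If the target satisfies strong spatial mixing with exponent $\alpha$, then on every network of sufficiently large range $r$ the algorithm has a single fixed point, which is the global optimum. It converges from every initialisation, by a factor $e^{-(\alpha-o(1))r}$ per sweep, and the Kullback--Leibler error per site is $O(e^{-2\alpha r})$. Conversely, fast convergence at a single range implies strong spatial mixing. For finite spin spaces, fast convergence is therefore equivalent to spectral independence and to a uniform spectral gap for the Gibbs sampler. For the Ising model on $\Z^d$ the guarantee holds at every temperature above the critical one, with arbitrary external fields. Blocking does not achieve this: in every dimension, the block mean-field algorithm has spurious fixed points on a fixed interval of such temperatures, however large the blocks.
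\end{abstract}

\section{Introduction}

Variational inference replaces a distribution $\pi$, known up to normalisation, by a minimiser of $q\mapsto\KL(q\parallel\pi)$ over a family $\mathcal Q$ that is easy to sample from. When $\mathcal Q$ consists of product measures, the standard solver is coordinate ascent variational inference (CAVI), which optimises one factor at a time. Its general guarantees require log-concavity or weak interactions, and some such restriction is needed. For the Ising model on a large square box, CAVI has several fixed points once the inverse temperature exceeds $1/4$, while the Gibbs sampler mixes rapidly up to $\beta_c\approx0.44$.

\citet{CCP26} prove that CAVI contracts under a condition of Dobrushin type. They ask whether spectral independence, which gives sharp thresholds for the Gibbs sampler, can be brought to bear on variational inference. They observe that no definite statement is available to relate the regimes in which the two methods work, and they suggest blocking as a remedy for strong interactions.

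We address these questions by allowing each factor to depend on some nearby variables, its \emph{parents}:
\begin{equation}\label{eq:family}
q(x)=\prod_{i}q_i(x_i\mid x_{P_i}).
\end{equation}
Structured CAVI minimises $\KL(q\parallel\pi)$ over one kernel $q_i$ at a time. The objective is not convex in the kernels, and in general $\pi$ does not belong to the family.

\paragraph{Contributions.}
We show that strong spatial mixing is necessary and sufficient for this algorithm to converge rapidly. Theorem~\ref{thm:main} is the positive direction. Suppose that the parents shield each variable up to a distance $r$ which exceeds a constant independent of the number of variables. Then the fixed point is unique, and the sequential, parallel and random-scan algorithms converge to it globally. The rate, and the errors in relative entropy, marginals and covariances, are all exponentially small in $r$. The interactions need not be small, and the ordering of the variables is arbitrary.

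Theorem~\ref{thm:converse} is the converse. If, at one range, a sweep forgets its initialisation up to the inverse volume of a ball, then strong spatial mixing holds. Corollary~\ref{cor:equiv} deduces the equivalence with spectral independence and with the spectral gap of the Gibbs sampler. It also shows that one exponent governs the decay of correlations, the speed of CAVI and its accuracy.

Theorem~\ref{thm:block} shows that large independent blocks are no substitute for conditioning. For the Ising model in any dimension, block CAVI loses uniqueness at a temperature that stays bounded away from the critical one as the blocks grow.

\paragraph{Related works and comparisons.}
For product families, convergence is known under weak interactions \citep{BPY25,CCP26}, under log-concavity \citep{AL24,LZ24,Power26}, and for ferromagnets with fields of one sign and a particular initialisation \citep{Koehler19}. These results concern the mean-field optimum, whose error per site on a lattice is a constant that the user cannot reduce.

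Structured families go back to \citet{SJ96}, and the coordinate update for \eqref{eq:family} is in \citet{Wiegerinck00}. Such families underlie variational autoregressive networks \citep{WWZ19} and are the variational counterpart of the approximation of \citet{Vecchia88}. The closest theory is that of \citet{Sheng25}, who treat star-shaped networks and strongly log-concave targets, and of \citet{GPZ25}, who relate the speed of partially factorised CAVI to its accuracy for Gaussian targets. Our backward sweep is analogous to policy search by dynamic programming \citep{Bagnell03}. For networked control problems, \citet{Zhang23} prove near-optimality of a localised policy iteration when the interactions are weak and the entropy regularisation is strong.

It is well known that, under strong spatial mixing, truncating the conditionals of $\pi$ gives an accurate network; see for instance \citet{Weitz06}. What is new here is that coordinate descent on the variational objective finds such a network from any starting point, that there is no other fixed point, and that this property characterises spatial mixing. Finite-size criteria for spatial mixing, and its equivalence with the rapid mixing of the Gibbs sampler, are due to \citet{DS87} and \citet{SZ92}; see also \citet{DSVW04}.

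Non-uniqueness for two Ising spins is analysed by \citet{Plummer20}. For strips of the square lattice, \citet{FK95} found numerically that variational critical temperatures tend to about $2.64$, whereas the true value is $2.27$. Theorem~\ref{thm:block} proves a gap of this kind in every dimension.

\paragraph{Outline.}
Section~\ref{sec:cavi} defines the algorithm. We prove its contraction in Section~\ref{sec:contraction} and the converse in Section~\ref{sec:converse}, and we compare the assumptions with those used for Gibbs sampling in Section~\ref{sec:assumptions}. Section~\ref{sec:applications} treats the Ising model, blocking, hidden Markov models and image restoration. Appendix~\ref{app:mixing} proves the standard facts on spatial mixing that we use.

\section{Structured Coordinate Ascent Variational Inference}\label{sec:cavi}

Let $(V,E)$ be a graph with $n$ vertices, graph distance $\dd$ and closed balls $B_s(i)$. We assume that $|B_s(i)|\le v(s)$ for a non-decreasing function $v$ with $\log v(s)=o(s)$. For boxes of $\Z^d$ we take $v(s)=(2s+1)^d$. Each vertex carries a standard Borel probability space $(\mathcal X^i,\nu_i)$, and all densities are taken with respect to the $\nu_i$. The target is
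\[
\pi(x)\propto e^{-f(x)},\qquad f(x)=\sum_{ij\in E}W_{ij}(x_i,x_j),\qquad |W_{ij}|\le w.
\]
Site potentials and single-site likelihoods are absorbed into the $\nu_i$, on which we impose nothing. A density or kernel is \emph{regular} if its logarithm is bounded. The conditional densities of a regular density are defined everywhere by integration.

Fix a directed acyclic graph (DAG) on $V$. Let $P_i$ be the set of parents of $i$, and $N_i$ the set of vertices other than $i$ and its descendants. The family $\mathcal Q$ consists of all laws \eqref{eq:family}, with arbitrary Markov kernels. An ordering of $V$ is \emph{admissible} if parents precede their children. Given such an ordering, write $\pi_j(\cdot\mid x_{<j})$ for the conditional density of $X_j$ under $\pi$, and set
\[
g_j(x)=\log\frac{q_j(x_j\mid x_{P_j})}{\pi_j(x_j\mid x_{<j})},\qquad
K_j(x_{<j})=\int q_j\,g_j\,d\nu_j,\qquad
U_i(x_{\le i})=\sum_{j>i}\E_q[K_j\mid x_{\le i}].
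\]
Thus $K_j$ is the relative entropy incurred at site $j$, and $U_i$ is the expected total incurred after site $i$. By the chain rule,
\begin{equation}\label{eq:chain}
\KL(q\parallel\pi)=\sum_j\E_qK_j=\KL(q_{<i}\parallel\pi_{<i})+\E_{q_{<i}}\int q_i\,(g_i+U_i)\,d\nu_i .
\end{equation}
Minimising over $q_i$ gives the optimality map
\begin{equation}\label{eq:update}
\Phi_i[q](a\mid x_{P_i})\propto\exp\E_q\bigl[\log\pi_i(a\mid X_{<i})-U_i(X_{<i},a)\bigm|x_{P_i}\bigr].
\end{equation}
The intractable conditionals of $\pi$ telescope, so that for regular $q$ we also have
\begin{equation}\label{eq:update2}
\Phi_i[q](a\mid x_{P_i})\propto\exp\Bigl(-\E_q\Bigl[f(X)+\sum_{j\text{ descendant of }i}\log q_j(X_j\mid X_{P_j})\Bigm|X_i=a,\ x_{P_i}\Bigr]\Bigr).
\end{equation}
In particular $\Phi_i$ does not depend on the admissible ordering. For the empty DAG it is the mean-field update.

The \emph{sequential} algorithm repeats the sweep $T$, which replaces $q_i$ by $\Phi_i[q]$ for $i=n,n-1,\dots,1$ in an admissible ordering. Formula \eqref{eq:update} needs only that the kernels after $i$ be regular, together with some version of the conditional law of the earlier non-parents given the parents. Hence $T$ can be started from any $q\in\mathcal Q$, and its output is regular. For product measures we use the obvious version.

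The \emph{parallel} algorithm updates all kernels at once, and the \emph{random-scan} algorithm updates a uniformly chosen kernel. Both start from regular kernels. A \emph{round} is a stretch of time in which every kernel is updated. This is one parallel step, or at most $n(1+\log n)$ random-scan steps on average.

\paragraph{Preliminaries.}
For regular probability densities let $\HH(p,p')=\osc\log(p/p')$. This is Hilbert's projective metric, which serves as the discrete Fisher information in \citet{CCP26}. We use the standard bounds
\begin{equation}\label{eq:hilbert}
|\log(p/p')|\le\HH(p,p'),\qquad \TV(p,p')\le\tfrac14\HH(p,p'),\qquad \KL(p\parallel p')\le\tfrac18\HH(p,p')^2 .
\end{equation}
The condition $\HH(p,p')\le t$ says that $p(a)p'(a')\le e^tp(a')p'(a)$ for all $a,a'$. It is linear in each density, so taking mixtures does not increase the $\HH$-diameter of a set. For networks we put
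\[
\HH_i(q,q')=\sup_{x}\HH\bigl(q_i(\cdot\mid x_{P_i}),q_i'(\cdot\mid x_{P_i})\bigr),\qquad \HH(q,q')=\max_i\HH_i(q,q').
\]
By the chain rule, $\KL(q\parallel q')\le n\HH(q,q')^2/8$.

\subsection{Contraction of the structured algorithm}\label{sec:contraction}

We need one assumption on the target and one on the variational family.

\begin{definition*}[Strong spatial mixing]
For a regular density $\mu$, let $m_\mu(s)$ be the supremum of
\[
\TV\bigl(\mu(X_i\in\cdot\mid x_S),\ \mu(X_i\in\cdot\mid y_S)\bigr)
\]
over $S\subseteq V$, $i\notin S$, and configurations $x,y$ that agree on $S\cap B_s(i)$. We say that $\pi$ satisfies strong spatial mixing with constants $C_0,\alpha>0$ if $m_\pi(s)\le C_0e^{-\alpha s}$ for all $s\ge0$.
\end{definition*}

\begin{definition*}[Range of a DAG]
Fix $A\ge1$. A DAG has range $r$ if, for every $i$, we have $P_i\subseteq B_{Ar}(i)$ and every path of $(V,E)$ from $i$ to $N_i$ that stays in $B_r(i)$ meets $P_i$.
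\end{definition*}

The basic example is the \emph{ball DAG} of an arbitrary ordering, with $P_i=\{j<i:\dd(i,j)\le r\}$. Sparser examples appear in Section~\ref{sec:applications}. The \emph{height} $\mathsf h$ of a DAG is the largest number of vertices on a directed path.

\begin{theorem}\label{thm:main}
Let $\pi$ satisfy strong spatial mixing with constants $C_0,\alpha$. There are $C$ and $r_0$, depending only on $(C_0,\alpha,w,v,A)$, such that for $r\ge r_0$ we have
\[
\rho_r:=C\,v(Cr)^3e^{-\alpha r}<1,
\]
and the following hold for every DAG of range $r$.
\begin{enumerate}
\item[(a)] CAVI has exactly one regular fixed point $q^\star$. Its law is the unique minimiser of $\KL(\cdot\parallel\pi)$ over $\mathcal Q$.
\item[(b)] For every $q\in\mathcal Q$ and $k\ge1$,
\[
\HH(T^kq,q^\star)\le\rho_r^{\,k}.
\]
The parallel and random-scan iterates are within $\rho_r^{\,k+1}$ of $q^\star$ after $\mathsf h+k$ rounds.
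\item[(c)] For every $S\subseteq V$,
\[
\KL(q^\star\parallel\pi)\le Cne^{-2\alpha r},\qquad \TV\bigl(q^\star(X_S\in\cdot),\pi(X_S\in\cdot)\bigr)\le|S|\rho_r .
\]
For functions with $|\varphi_i|\le1$, the covariance matrices of $(\varphi_i(X_i))_{i\in V}$ under $q^\star$ and $\pi$ differ by at most $\rho_r$ in operator norm. These bounds also hold with $Tq$ in place of $q^\star$, for every $q\in\mathcal Q$.
\end{enumerate}
\end{theorem}

The proof rests on the fact that $K_j$ is quadratic in the error of $q_j$. If the later kernels have error $\varepsilon\approx e^{-\alpha r}$, each of them distorts the update \eqref{eq:update} by $O(\varepsilon^2)$. Only $e^{o(r)}$ of them matter, provided that the variational distribution itself mixes. Errors therefore do not accumulate along a sweep, however long it is.

In the rest of this subsection, $C$ and $c$ denote positive constants that depend only on $(C_0,\alpha,w,v,A)$ and may change from line to line. They never depend on $n$, $r$, the DAG or the kernels. We call $F$ \emph{quasi-local at $i$} if, with such constants,
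\[
|F|\le C,\qquad |F(x)-F(y)|\le Ce^{-cs}\quad\text{whenever $x=y$ on $B_s(i)$}.
\]
We write $\Delta_iF$ for the difference between the values of $F$ at $x_i=a$ and at $x_i=a'$. All bounds on $\Delta_i$ are uniform in $a$ and $a'$. The next lemma collects standard facts, which are proved in Appendix~\ref{app:mixing}.

\begin{lemma}\label{lem:basic}
Let $\mu$ be a regular density.
\begin{enumerate}
\item[(i)] Suppose that the conditional law of any set of spins, given the rest, depends only on the spins within distance $D\ge1$ of that set. Then, for all $s,t\ge0$,
\[
m_\mu(t)\le\bigl(v(s+D)\,m_\mu(s)\bigr)^{\lfloor t/(s+D)\rfloor}.
\]
\item[(ii)] Under strong spatial mixing there is $C_1=C_1(C_0,\alpha,w,v)\ge1$ such that $\HH(\pi_i(\cdot\mid x_S),\pi_i(\cdot\mid y_S))\le C_1e^{-\alpha s}$ whenever $x=y$ on $S\cap B_s(i)$.
\item[(iii)] If $m_\mu(s)\le Ce^{-cs}$ for all $s$ and $F$ is quasi-local at $i$, then $x\mapsto\E_\mu[F\mid x_S]$ is quasi-local at $i$, for every $S$.
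\item[(iv)] If $F_j$ is quasi-local at $j$ for each $j$, then $|\Delta_iF_j|\le Ce^{-c\,\dd(i,j)}$, and $\sum_j\Delta_iF_j$ is quasi-local at $i$.
\item[(v)] For $p\in\{1,2\}$, we have $\sum_j\min\{e^{-p\alpha r},e^{-c\,\dd(i,j)}\}\le Cv(Cr)e^{-p\alpha r}$.
\end{enumerate}
\end{lemma}

From now on the DAG has range $r$, and we set
\[
\varepsilon=C_1e^{-\alpha r},\qquad \hat\pi_i(\cdot\mid x_{P_i})=\pi_i(\cdot\mid x_{P_i}).
\]
The kernels $\hat\pi_i$ are used only in the analysis. A kernel $q_i$ is \emph{good} if $\HH_i(q,\hat\pi)\le2\varepsilon$, and $\mathcal G$ is the set of networks all of whose kernels are good.

\begin{lemma}\label{lem:screen}
For every admissible ordering, $\HH(\pi_i(\cdot\mid x_{<i}),\hat\pi_i(\cdot\mid x_{P_i}))\le\varepsilon$. If $q\in\mathcal G$, then $|g_j|\le3\varepsilon$ and $0\le K_j\le9\varepsilon^2/8$, and both $g_j$ and $K_j$ are quasi-local at $j$.
\end{lemma}

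\begin{proof}
Let $\Lambda$ be the connected component of $i$ in $B_r(i)\setminus P_i$. By the definition of range, $\Lambda$ is disjoint from $N_i$, so it contains no vertex before $i$. Its outer neighbours lie in $S=P_i\cup(V\setminus B_r(i))$. By the Markov property, both $\pi_i(\cdot\mid x_{<i})$ and $\hat\pi_i(\cdot\mid x_{P_i})$ are mixtures of densities $\pi_i(\cdot\mid z_S)$ with $z=x$ on $P_i$. These densities have $\HH$-diameter at most $\varepsilon$ by Lemma~\ref{lem:basic}(ii), which proves the first claim.

For $q\in\mathcal G$, the triangle inequality and \eqref{eq:hilbert} give the bounds on $g_j$ and $K_j$. Suppose that $x=y$ on $B_s(j)$. If $s\ge Ar$, then $x$ and $y$ give the same kernel $q_j$, so $g_j$ and $K_j$ change by at most $C_1e^{-\alpha s}$. If $s<Ar$, they change by at most $6\varepsilon\le6C_1e^{-\alpha s/A}$.
\end{proof}

Next we show that good networks inherit spatial mixing, with constants that do not depend on $r$.

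\begin{lemma}\label{lem:inherit}
Let $r$ be large and $q\in\mathcal G$. Then, for all $S$, $i\notin S$ and $x$,
\begin{equation}\label{eq:close}
\TV\bigl(q(X_i\in\cdot\mid x_S),\pi(X_i\in\cdot\mid x_S)\bigr)\le\eta:=Cv(Cr)^2\varepsilon .
\end{equation}
Moreover, $m_q(s)\le Ce^{-cs}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
We have $\log(q/\pi)=\sum_jg_j$. By Lemma~\ref{lem:screen} and Lemma~\ref{lem:basic}(iv)--(v), changing one spin changes this sum by at most $Cv(Cr)\varepsilon$. Let $\Lambda=B_r(i)\setminus S$. Given any configuration $z$ outside $\Lambda$, the conditional laws of $X_\Lambda$ under $q$ and $\pi$ are therefore within $\HH$-distance $Cv(Cr)^2\varepsilon$. As $z$ ranges over the configurations equal to $x$ on $S$, the laws $\pi(X_i\in\cdot\mid z)$ stay within $m_\pi(r)\le C\varepsilon$ of each other in total variation. Averaging over $z$, under $q$ and under $\pi$ respectively, gives \eqref{eq:close}.

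It follows that $m_q(s)\le C_0e^{-\alpha s}+2\eta$. Each factor of $q$ involves only spins within distance $D=2Ar$ of each other, so Lemma~\ref{lem:basic}(i) applies to $q$. Since $v$ is subexponential, for large $r$ both $2\eta$ and $v(r+D)m_q(r)$ are at most $e^{-\alpha r/2}$. Put $c_0=\alpha/(4+8A)$. For $s<r+D$ we get $m_q(s)\le C_0e^{-\alpha s}+e^{-c_0s}$. For $s\ge r+D$ we get
\[
m_q(s)\le\exp\bigl(-\tfrac12\alpha r\lfloor s/(r+D)\rfloor\bigr)\le e^{-c_0s}.\qedhere
\]
\end{proof}

\begin{lemma}[Invariance]\label{lem:invariant}
Let $r$ be large and fix an admissible ordering. If $q\in\mathcal G$, then $|\Delta_iU_i|\le\varepsilon/2$ and $\Delta_iU_i$ is quasi-local at $i$. If $q$ is any network whose kernels after $i$ are good, then $\HH_i(\Phi_i[q],\hat\pi)\le3\varepsilon/2$.
\end{lemma}

\begin{proof}
Let $q\in\mathcal G$. The function $F_j=\E_q[K_j\mid x_{\le i}]$ takes values in $[0,9\varepsilon^2/8]$. It is quasi-local at $j$, by Lemmas~\ref{lem:screen}, \ref{lem:inherit} and~\ref{lem:basic}(iii). By Lemma~\ref{lem:basic}(iv)--(v), the sum $\Delta_iU_i=\sum_{j>i}\Delta_iF_j$ is quasi-local at $i$, and for large $r$
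\begin{equation}\label{eq:quadratic}
|\Delta_iU_i|\le C\sum_j\min\{\varepsilon^2,e^{-c\,\dd(i,j)}\}\le Cv(Cr)\varepsilon^2\le\varepsilon/2 .
\end{equation}
Since $U_i$ depends only on the kernels after $i$, the bound \eqref{eq:quadratic} holds as soon as those kernels are good. In that case, for every $x_{<i}$, the function
\[
a\mapsto\log\pi_i(a\mid x_{<i})-U_i(x_{<i},a)-\log\hat\pi_i(a\mid x_{P_i})
\]
has oscillation at most $\varepsilon+\varepsilon/2$. The same is true of any average over the non-parents, and in particular of the average in \eqref{eq:update}.
\end{proof}

The last lemma bounds the influence of one kernel on the update of another. It plays the role of the rate matrix of \citet{CCP26}, with the approximation error $\varepsilon$ in place of the interaction strength.

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $r$ be large and $q,q'\in\mathcal G$. Then
\[
\HH_i(\Phi_i[q],\Phi_i[q'])\le\sum_{j\ne i}R_{ij}\HH_j(q,q'),\qquad R_{ij}=C\min\{\varepsilon,e^{-c\,\dd(i,j)}\}.
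\]
\end{lemma}

\begin{proof}
The map $\Phi_i$ does not depend on $q_i$, and $\mathcal G$ is a product set. By the triangle inequality we may assume that $q$ and $q'$ differ in a single kernel $j\ne i$. Let $\delta=\HH_j(q,q')>0$, and interpolate by $q_j^t\propto q_j^{1-t}(q_j')^t$. Then $q^t\in\mathcal G$ for $t\in[0,1]$. The function $\xi=\partial_t\log q_j^t$ depends only on $(x_j,x_{P_j})$, has mean zero under $q_j^t$, and satisfies $|\xi|\le\delta$.

Fix an admissible ordering and put $\Psi^t=\Delta_i(\log\pi_i-U_i^t)$, a function of $x_{<i}$. By \eqref{eq:update},
\[
\Delta_i\log\Phi_i[q^t]=\E_{q^t}[\Psi^t\mid x_{P_i}].
\]
It suffices to bound the derivative of the right-hand side by $R_{ij}\delta$. All integrands and their derivatives are bounded, so we may differentiate under the integral sign.

\emph{Case $j<i$.} Here $\Psi^t=\Psi$ does not depend on $t$, and the derivative is $\Cov_{q^t}(\Psi,\xi\mid x_{P_i})$. By Lemmas~\ref{lem:screen} and~\ref{lem:invariant}, $\Psi$ is within $3\varepsilon/2$ of $\Delta_i\log\hat\pi_i$, which is constant given $x_{P_i}$. So the covariance is at most $3\varepsilon\delta/2$ in absolute value. If $\dd(i,j)<4Ar$ this suffices, because then $\varepsilon\le C_1e^{-\alpha\dd(i,j)/(4A)}$.

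If $\dd(i,j)\ge4Ar$, replace $\Psi$ in the covariance by its conditional expectation given $X_{P_i}$, $X_j$ and $X_{P_j}$. The function $\Psi$ is quasi-local at $i$ by Lemmas~\ref{lem:basic}(ii) and~\ref{lem:invariant}. So is its conditional expectation, by Lemmas~\ref{lem:inherit} and~\ref{lem:basic}(iii). The set $\{j\}\cup P_j$ lies outside $B_{\dd(i,j)/2}(i)$. Hence the conditional expectation oscillates by at most $Ce^{-c\,\dd(i,j)}$ once $x_{P_i}$ is fixed, and the covariance is at most $C\delta e^{-c\,\dd(i,j)}$ in absolute value.

\emph{Case $j>i$.} Now the law of $X_{<j}$ does not depend on $t$, and neither does $U_j$. We have
\[
U_i^t=\sum_{i<l<j}\E_q[K_l\mid x_{\le i}]+\E_q\Bigl[\int q_j^t\,(g_j^t+U_j)\,d\nu_j\Bigm|x_{\le i}\Bigr].
\]
Since $\xi$ has mean zero, it follows that
\[
\partial_tU_i^t=\E_q[\Gamma\mid x_{\le i}],\qquad
\Gamma(x_{<j})=\int q_j^t\,\xi\,(g_j^t+U_j)\,d\nu_j=\int q_j^t\,\xi\,\Delta_j(g_j^t+U_j)\,d\nu_j .
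\]
In the last integral, $\Delta_j$ compares the integration variable with any fixed value of $x_j$. By Lemmas~\ref{lem:screen} and~\ref{lem:invariant}, the function $\Delta_j(g_j^t+U_j)$ is bounded by $7\varepsilon$ and is quasi-local at $j$. Thus $|\Gamma|\le7\varepsilon\delta$.

Suppose that $x=y$ on $B_s(j)$. If $s\ge Ar$, then $q_j^t$ and $\xi$ are the same for $x$ and $y$, so $\Gamma$ changes by at most $C\delta e^{-cs}$. If $s<Ar$, it changes by at most $14\varepsilon\delta\le C\delta e^{-cs}$. Hence $\Gamma/\delta$ is quasi-local at $j$. Lemma~\ref{lem:basic}(iii)--(iv) now gives $|\Delta_i\partial_tU_i^t|\le C\delta\min\{\varepsilon,e^{-c\,\dd(i,j)}\}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}(v), the row sums of $R$ are at most $Cv(Cr)\varepsilon$. Choose the constant in $\rho_r$ so that $\rho_r$ exceeds these sums, the diameter $4\varepsilon$ of $\mathcal G$, and the quantity $Cv(Cr)\eta$ that appears below. Then choose $r_0$ so that the lemmas apply and $\rho_r<1$ for $r\ge r_0$.

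The space $(\mathcal G,\HH)$ is complete. By Lemmas~\ref{lem:invariant} and~\ref{lem:smooth}, the parallel update is a contraction of this space, so it has a unique fixed point $q^\star\in\mathcal G$. Inside $\mathcal G$, a freshly updated kernel is within $\rho_r\HH(q,q^\star)$ of the corresponding kernel of $q^\star$. Hence no update increases $\HH(q,q^\star)$, and every sweep or round multiplies it by at most $\rho_r$.

It remains to enter $\mathcal G$. Lemma~\ref{lem:invariant} and backward induction show that $Tq\in\mathcal G$ for every $q$. For the other two algorithms, apply that lemma with an admissible ordering that lists $N_i$, then $i$, then the descendants of $i$. It shows that an update at $i$ produces a good kernel whenever the kernels of all descendants are good. By induction on the length of the longest directed path from $i$, all kernels are good after $\mathsf h$ rounds. This proves (b).

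A regular fixed point satisfies $q=Tq\in\mathcal G$, so it equals $q^\star$. The objective does not increase under $T$ and is continuous on $\mathcal G$, so $\KL(q\parallel\pi)\ge\KL(q^\star\parallel\pi)$ for all $q\in\mathcal Q$. If equality holds, no update lowers the objective. By strict convexity of \eqref{eq:chain} in $q_i$, no update then changes the joint law. So $q$ has the same law as every $T^kq$, and hence as $q^\star$. This proves (a).

Finally, let $q\in\mathcal G$. The first bound of (c) follows from \eqref{eq:chain} and Lemma~\ref{lem:screen}. The second follows from \eqref{eq:close}, by coupling the spins of $S$ one at a time. The covariances of $\varphi_i(X_i)$ and $\varphi_j(X_j)$ under $q$ and $\pi$ therefore differ by at most $C\eta$. By the spatial mixing of $q$ and $\pi$, both are at most $Ce^{-c\,\dd(i,j)}$ in absolute value. So the difference of the covariance matrices is symmetric, with absolute row sums at most $Cv(Cr)\eta\le\rho_r$.
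\end{proof}

\begin{remark}[Stationary points and cost]
For finite spin spaces, the positive stationary points of the objective are exactly the fixed points of CAVI, so there is only one. To obtain a DAG of small height, colour $V$ with at most $v(r)$ colours so that vertices within distance $r$ get different colours, and order by colour. The ball DAG then has $\mathsf h\le v(r)$. The terms of \eqref{eq:update2} that depend on $a$, together with their ancestors, lie in $B_{2\mathsf hr}(i)$. For fixed $r$ and finite spin spaces, an exact sweep thus costs $O(n)$ operations.
\end{remark}

\subsection{Necessity of spatial mixing}\label{sec:converse}

We now drop the mixing assumption. For an integer $r\ge1$, we measure the speed of CAVI by
\[
\kappa(r)=\sup\HH(T\delta_x,T\delta_y),
\]
where the supremum is over configurations $x,y$ and over orderings, each with its ball DAG of range $r$. Theorem~\ref{thm:main} gives $\kappa(r)\le2\rho_r$ under strong spatial mixing.

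A \emph{pinning} of $\pi$ is the model obtained by conditioning on some of the spins, that is, by replacing their spin spaces with single points. We measure accuracy by
\[
\mathsf e(r)=\sup\frac{\inf_{q\in\mathcal Q}\KL(q\parallel\pi')}{\text{number of unpinned sites}},
\]
where the supremum is over pinnings $\pi'$ and ball DAGs of range $r$.

\begin{theorem}\label{thm:converse}
Let $r\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $\kappa(r)\le1/v(r+1)$, then $m_\pi(r)\le\kappa(r)/2$, and $m_\pi(s)\le2^{-\lfloor s/(r+1)\rfloor}$ for all $s\ge0$.
\item[(b)] If the spin spaces are finite and all single-site conditional probabilities are at least $b>0$, then $m_\pi(r)^2\le2b^{-2}v(r+1)^3\,\mathsf e(r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By conditioning on the remaining spins outside $B_r(i)$, it is enough to consider, in the definition of $m_\pi(r)$, sets $S=V\setminus\Lambda$ with $i\in\Lambda\subseteq B_r(i)$.

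(a) Order $S$ first, then $i$, then the rest of $\Lambda$. Write $\kappa=\kappa(r)$ and $p^y=T\delta_y$, and let $U_j^y$ be the function $U_j$ of the network $p^y$. We show by backward induction over $j\in\Lambda$ that, for all $x$ and $y$,
\begin{equation}\label{eq:induction}
\HH\bigl(p_j^x(\cdot\mid x_{P_j}),\pi_j(\cdot\mid x_{<j})\bigr)\le\kappa/2,\qquad
\HH\bigl(p_j^y(\cdot\mid x_{P_j}),\pi_j(\cdot\mid x_{<j})\bigr)\le2\kappa .
\end{equation}
Suppose that the second bound holds at all sites after $j$. Then \eqref{eq:hilbert} gives $0\le U_j^x\le|\Lambda|(2\kappa)^2/8\le\kappa/2$. When the sweep started from $\delta_x$ reaches $j$, the earlier non-parents are still frozen at $x$. So \eqref{eq:update} reads
\[
p_j^x(a\mid x_{P_j})\propto\pi_j(a\mid x_{<j})\exp\bigl(-U_j^x(x_{<j},a)\bigr),
\]
which gives the first bound. The second follows because $\HH(p^x,p^y)\le\kappa$.

Now let $x=y$ on $S\cap B_r(i)=P_i$. Apply the first bound of \eqref{eq:induction} at $j=i$, to both $x$ and $y$. This gives $\HH(\pi_i(\cdot\mid x_S),\pi_i(\cdot\mid y_S))\le\kappa/2+\kappa+\kappa/2$. Hence $m_\pi(r)\le\kappa/2$ by \eqref{eq:hilbert}, and Lemma~\ref{lem:basic}(i) with $D=1$ gives the last claim.

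(b) By the Markov property, the only spins outside $B_r(i)$ that matter are those at distance $r+1$. Changing them one at a time gives
\begin{equation}\label{eq:single}
m_\pi(r)\le v(r+1)\,\iota(r),
\end{equation}
where $\iota(r)$ is the largest change of $\pi_i(\cdot\mid x_S)$ in total variation caused by one spin $k$ with $\dd(i,k)=r+1$.

Let $\pi'$ be obtained by pinning $S\setminus\{k\}$. It has at most $v(r+1)$ unpinned sites. Order $k$ and $i$ first, so that they are independent under every $q\in\mathcal Q$. By Pinsker's inequality, the law of $(X_k,X_i)$ under $\pi'$ is within $t=(v(r+1)\mathsf e(r)/2)^{1/2}$ of a product $q_k\otimes q_i$. It is then within $2t$ of the product of its first marginal and $q_i$, that is,
\[
\sum_a\pi'(X_k=a)\,\TV\bigl(\pi'(X_i\in\cdot\mid X_k=a),q_i\bigr)\le2t .
\]
Therefore $\iota(r)\le2t/b$, and \eqref{eq:single} completes the proof.
\end{proof}

\subsection{On the assumptions}\label{sec:assumptions}

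\paragraph{Spectral independence and Gibbs sampling.}
Consider a family of models with a common finite spin set and common $v$, $w$ and $b$. Let $m(r)$, $\kappa(r)$ and $\mathsf e(r)$ now denote suprema over the family. The family is \emph{spectrally independent} if the largest eigenvalue of the matrix of pairwise influences is bounded over all models and pinnings. The Gibbs sampler has a \emph{uniform spectral gap} if, with each site updated at rate one, its gap is bounded below over all models and pinnings.

\begin{corollary}\label{cor:equiv}
For such a family the following are equivalent.
\begin{enumerate}
\item[(i)] Strong spatial mixing holds with common constants.
\item[(ii)] The family is spectrally independent.
\item[(iii)] The Gibbs sampler has a uniform spectral gap.
\item[(iv)] The conclusions of Theorem~\ref{thm:main} hold with common constants, for some $\alpha>0$.
\item[(v)] $\kappa(r)\le1/v(r+1)$ for some $r$.
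\item[(vi)] $\mathsf e(r)<b^2/(2v(r+1)^5)$ for some $r$.
\end{enumerate}
When these hold,
\begin{equation}\label{eq:exponents}
\liminf_{r\to\infty}\frac{-\log m(r)}{r}=\liminf_{r\to\infty}\frac{-\log\kappa(r)}{r}=\liminf_{r\to\infty}\frac{-\log\mathsf e(r)}{2r}.
\end{equation}
\end{corollary}

\begin{proof}
The equivalence of (i), (ii) and (iii) is known, and we recall the argument in Appendix~\ref{app:gibbs}. Theorem~\ref{thm:main} shows that (i) implies (iv), and (iv) implies (v) because $\kappa(r)\le2\rho_r$. Pinning preserves (i), and $K_j=0$ at pinned sites. So (i) also gives $\mathsf e(r)\le Ce^{-2\alpha r}$ for large $r$, and hence (vi). Each of (v) and (vi) implies (i), by Theorem~\ref{thm:converse} and Lemma~\ref{lem:basic}(i).

The upper bounds on $\kappa$ and $\mathsf e$ hold for every $\alpha$ below the first limit in \eqref{eq:exponents}. Theorem~\ref{thm:converse} gives the matching lower bounds.
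\end{proof}

\begin{remark}[Accuracy-convergence duality]
\citet{GPZ25} show for Gaussian targets that CAVI is fast exactly when its limit is accurate. The equivalence of (v) and (vi), together with \eqref{eq:exponents}, is a two-sided statement of this kind for non-Gaussian targets. On the exponential scale, the worst-case error per site is the square of the worst-case factor gained in one sweep. In particular, the exponents $\alpha$ and $2\alpha$ in Theorem~\ref{thm:main} cannot be improved.
\end{remark}

\section{Applications to spin systems and Bayesian models}\label{sec:applications}

\subsection{The Ising model}

Let $V$ be a box of $\Z^d$, and let $\pi(\sigma)\propto\exp(\beta\sum_{x\sim y}\sigma_x\sigma_y+\sum_xh_x\sigma_x)$ on $\{\pm1\}^V$, with $\beta\ge0$. Write $\beta_c$ for the critical inverse temperature, which is infinite when $d=1$. Write $\langle\cdot\rangle_S$ for expectation in the zero-field model on $S$ with free boundary conditions. For $d\ge2$, $\beta\ge\beta_c$ and every finite $S\ni0$, we have \citep[Section~2.2]{DCT16}
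\begin{equation}\label{eq:phi}
\tanh\beta\sum_{x\in S,\ y\notin S,\ x\sim y}\langle\sigma_0\sigma_x\rangle_S\ge1 .
\end{equation}

\begin{proposition}\label{prop:ising}
If $\beta<\beta_c$, the conclusions of Theorem~\ref{thm:main} hold uniformly over boxes and external fields. If $\beta\ge\beta_c$, then for every $r$ there is a box on which the zero-field model has $\kappa(r)>(2r+3)^{-d}$.
\end{proposition}

\begin{proof}
\citet[Theorem~1.1]{DSS23} show that the difference between the plus and minus boundary conditions at a given spin is largest when all interior fields vanish. Infinite fields, and hence pinnings, are allowed. By monotonicity, $m_\pi(s)$ is thus at most the zero-field magnetisation at the centre of a ball of radius $s$ with plus boundary conditions. This decays exponentially for $\beta<\beta_c$ \citep{ABF87}.

If the second claim failed for some $r$, Theorem~\ref{thm:converse}(a) would give exponential decay of $\langle\sigma_0\sigma_x\rangle_V$, uniformly over boxes. This contradicts \eqref{eq:phi}.
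\end{proof}

\paragraph{Blocking.}
Block CAVI partitions $V$ into blocks, and minimises $\KL(\mu\parallel\pi)$ over the laws under which the blocks are independent. The optimal law of a block, given the others, is the Ising model on that block with each outside neighbour $\sigma_y$ replaced by its mean. One might expect the uniqueness threshold to approach $\beta_c$ as the blocks grow. It does not, because the interface between two blocks orders too early.

\begin{theorem}\label{thm:block}
For every $d\ge1$ there are $\beta_0<\beta_c$ and $\ell\ge1$ with the following property. Let $h=0$ and $\beta>\beta_0$. Suppose that two cubes of side $\ell$ sit face to face, one contained in one block and the other in a different block. Then block CAVI has at least three fixed points. This applies to every grid of two or more cubes of side at least $\ell$. For $d=1$ one can take $\beta_0=\ell=1$.
\end{theorem}

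\begin{proof}
Let $Q$ be a cube of side $\ell$, and let $F$ be one of its faces. Put $M=(\langle\sigma_x\sigma_y\rangle_Q)_{x,y\in F}$ and $\chi_\ell(\beta)=|F|^{-1}\sum_{x,y}M_{xy}$. We first prove the conclusion when $\beta\chi_\ell(\beta)>1$.

A fixed point that is invariant under the global spin flip has zero means. So it equals $\mu^\circ$, the product of the free Ising measures on the blocks. Let $\Sigma$ be the covariance matrix of $\mu^\circ$, which is positive definite. Let $J$ be the adjacency matrix of the edges that join different blocks. For $\mu^t\propto e^{t\,u\cdot\sigma}\mu^\circ$,
\[
\KL(\mu^t\parallel\pi)-\KL(\mu^\circ\parallel\pi)=\tfrac12t^2\bigl(u^\top\Sigma u-\beta\,u^\top\Sigma J\Sigma u\bigr)+O(t^3).
\]
By Griffiths' inequalities, $J\Sigma$ has non-negative entries. On the two touching faces it dominates $\left(\begin{smallmatrix}0&M\\M&0\end{smallmatrix}\right)$ entrywise. Its Perron eigenvalue therefore satisfies $\lambda\ge\lambda_{\max}(M)\ge\chi_\ell(\beta)$. Taking $u$ to be a corresponding eigenvector, the bracket equals $(1-\beta\lambda)u^\top\Sigma u<0$. So $\mu^\circ$ is not a minimiser. A minimiser exists by compactness, is a fixed point, and cannot be invariant under the flip. Together with its flip and $\mu^\circ$, it gives three fixed points.

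For $d=1$ we have $\chi_1=1$, and we are done. For $d\ge2$, work at $\beta=\beta_c$, and let
\[
\chi=\sum_{x:\,x_1=0}\langle\sigma_0\sigma_x\rangle_{\{y:\,y_1\le0\}}\in[1,\infty]
\]
be the surface susceptibility of a half-space, defined as an increasing limit. Griffiths' inequalities give $\liminf_\ell\chi_\ell(\beta_c)\ge\chi$. We claim that $\theta:=\chi\tanh\beta_c\ge1$.

Let $\Lambda$ be a box, let $o,z\in\Lambda$ with $z_1>o_1$, and let $S=\{x\in\Lambda:x_1\le o_1\}$. The Simon--Lieb inequality \citep{Lieb80,DCT16} gives
\[
\langle\sigma_o\sigma_z\rangle_\Lambda\le\tanh\beta_c\sum_{x\in S,\ y\in\Lambda\setminus S,\ x\sim y}\langle\sigma_o\sigma_x\rangle_S\,\langle\sigma_y\sigma_z\rangle_\Lambda\le\theta\max_{y\in\Lambda:\,y_1=o_1+1}\langle\sigma_y\sigma_z\rangle_\Lambda .
\]
Iterating, and using the symmetries of the lattice, we get $\langle\sigma_o\sigma_z\rangle_\Lambda\le\theta^{\|o-z\|_\infty}$. If $\theta<1$, this contradicts \eqref{eq:phi} for a large box, which proves the claim.

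Hence $\beta_c\chi\ge\beta_c/\tanh\beta_c>1$. Fix $\ell$ with $\beta_c\chi_\ell(\beta_c)>1$. The function $\beta\chi_\ell(\beta)$ is continuous and increasing, so it exceeds $1$ on $(\beta_0,\infty)$ for some $\beta_0<\beta_c$.
\end{proof}

For $\beta_0<\beta<\beta_c$, structured CAVI therefore converges globally on every DAG of large range, whereas the limit of block CAVI depends on its initialisation for every large block size.

\subsection{Hidden Markov models}

\citet{CCP26} suggest, without details, that temporal blocks as long as the decorrelation time lead to convergence bounds for CAVI. Theorem~\ref{thm:block} limits what such bounds can say. A symmetric two-state chain with switching probability $1/(1+e^{2\beta})$ is a one-dimensional Ising model. If this probability is below $1/(1+e^2)\approx0.119$, every partition into two or more blocks has several fixed points.

A small change of family removes the problem. On the times $\{0,\dots,NB\}$, let the multiples of $B$ have no parents. Give each time $t$ with $kB<t<(k+1)B$ the two parents $t-1$ and $(k+1)B$. The segments are then conditionally independent given their endpoints.

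\begin{proposition}
Consider the posterior of a hidden Markov model whose log-transition densities are bounded by $w$ in absolute value, with arbitrary emissions and data. For $B\ge B_0(w)$, CAVI on this family has a unique regular fixed point. The sequential algorithm converges to it globally at rate $e^{-cB}$, and the error per site is at most $e^{-2cB}$, where $c=c(w)>0$.
\end{proposition}

\begin{proof}
The DAG has range $B-1$ with $A=1$. Between pinned times, the posterior read in either direction is a Markov chain whose kernels satisfy Doeblin's condition with constant $e^{-2w}$. Hence $m_\pi(s)\le2(1-e^{-2w})^s$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Bayesian image restoration}

Let $V$ be a rectangle of $\Z^2$, with a fixed finite set of labels. Order the pixels row by row. Let $P_i$ consist of the earlier pixels in $B_r(i)$ that lie to the left of $i$ in its own row, or weakly to the right of $i$ in the previous row. There are at most $2r+1$ of them. In this case CAVI approximates the whole posterior, to any accuracy, in polynomial time.

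\begin{proposition}
Assume strong spatial mixing, and let $\delta\in(0,1/2)$. For a suitable $r=O(\log(n/\delta))$, one sweep from any point mass, with expectations estimated by forward simulation, returns a network with $\KL(q\parallel\pi)\le\delta$ with probability at least $1-\delta$. The number of operations is polynomial in $n/\delta$.
\end{proposition}

\begin{proof}
Every pixel has its left and upper neighbours as parents. The pixel $i$ is also a parent of the pixels of $B_r(i)$ that lie in the next row, weakly to its left. So all later pixels of $B_r(i)$ are descendants of $i$. A path from $i$ within $B_r(i)$ can enter the set of earlier pixels only through $P_i$. Hence the DAG has range $r$. Choose $r\ge r_0$ minimal with $9n\varepsilon^2/8\le\delta$. The kernels then have $N=ne^{O(r)}$ entries in total.

Up to normalisation, the logarithm of each entry is the expectation of $-f-\sum_{j>i}\log q_j$, with $x_{\le i}$ frozen and the later pixels simulated from their kernels. While those kernels are good, the integrand is $O(n)$. By Hoeffding's inequality, $O(n^2\varepsilon^{-2}\log(N/\delta))$ simulations estimate this expectation within $\varepsilon/4$, except with probability $\delta/N$. These errors add at most $\varepsilon/2$ to the bound $3\varepsilon/2$ of Lemma~\ref{lem:invariant}, so the new kernel is good. By backward induction, the output lies in $\mathcal G$ with probability at least $1-\delta$. Lemma~\ref{lem:screen} and \eqref{eq:chain} conclude the proof.
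\end{proof}

By the proof of Proposition~\ref{prop:ising}, this covers an Ising prior with any $\beta<\beta_c$, any independent pixel noise, and every observed image.

\section{Discussion}

For finite spin systems with bounded interactions on graphs of subexponential growth, structured CAVI and the Gibbs sampler converge rapidly on the same class of models, in the uniform sense of Corollary~\ref{cor:equiv}. The earlier failure of mean-field CAVI comes from the independence it imposes across edges. Blocking keeps that independence at the interfaces, and conditioning removes it.

The results have three limitations. We have not optimised $r_0$, and tabulated kernels grow exponentially with the number of parents. The interactions must be bounded, which excludes hard constraints and Gaussian couplings. Finally, subexponential growth is used throughout the proof, most visibly in \eqref{eq:quadratic}, where $\varepsilon^2$ must absorb the volume of a ball. We do not know whether spectral independence suffices on all graphs of bounded degree.

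\appendix

\section{Remarks on spatial mixing}\label{app:mixing}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Suppose that $x=y$ on $S\cap B_{s+t}(i)$, and let $Z\subseteq B_s(i)$. Coupling the spins of $Z\setminus S$ one at a time gives
\begin{equation}\label{eq:reveal}
\TV\bigl(\mu(X_Z\in\cdot\mid x_S),\mu(X_Z\in\cdot\mid y_S)\bigr)\le v(s)\,m_\mu(t).
\end{equation}
Subexponential growth also gives
\begin{equation}\label{eq:tail}
\sum_{j:\,\dd(i,j)>s}e^{-c\,\dd(i,j)}\le Ce^{-cs/2}.
\end{equation}

(i) Let $x=y$ on $S\cap B_{s+D+t}(i)$, and let $Z=B_{s+D}(i)\setminus(B_s(i)\cup S)$. The conditional law of $X_i$ given $X_Z$ is the same kernel under $x_S$ and under $y_S$. Any two values of this kernel are within $m_\mu(s)$ in total variation. Together with \eqref{eq:reveal}, this gives $m_\mu(s+D+t)\le m_\mu(s)\,v(s+D)\,m_\mu(t)$. Now iterate, using $m_\mu\le1$.

(ii) The density $\pi_i(a\mid x_S)$ is the conditional expectation of $\pi_i(a\mid X_{V\setminus\{i\}})$. The latter depends only on the neighbours of $i$ and lies in $[e^{-2wv(1)},e^{2wv(1)}]$. This settles the case $s<1$. For $s\ge1$, \eqref{eq:reveal} shows that the two densities differ pointwise by at most $e^{2wv(1)}v(1)m_\pi(s-1)$. The lower bound on the densities turns this into a bound on $\HH$.

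(iii) Let $x=y$ on $B_s(i)$. Up to a uniform error $Ce^{-cs/2}$, we may replace $F$ by a function of the spins in $B_{s/2}(i)$ with the same bound. By \eqref{eq:reveal}, its two conditional expectations differ by at most $Cv(s/2)m_\mu(s/2)$, which decays exponentially.

(iv) Changing $x_i$ leaves $B_{\dd(i,j)-1}(j)$ untouched, which gives the first claim. By \eqref{eq:tail}, the sum is therefore bounded. Let $x=y$ on $B_s(i)$. If $\dd(i,j)\le s/2$, then $x=y$ on $B_{s/2}(j)$, so these terms change by at most $Cv(s/2)e^{-cs/2}$ in total. The remaining terms are controlled by the first claim and \eqref{eq:tail}.

(v) Split the sum at distance $s=2p\alpha r/c$. The near terms contribute at most $v(s)e^{-p\alpha r}$. By \eqref{eq:tail}, the far terms contribute at most $Ce^{-p\alpha r}$.
\end{proof}

\section{Remarks on spectral independence and the Gibbs sampler}\label{app:gibbs}

We recall why (i), (ii) and (iii) in Corollary~\ref{cor:equiv} are equivalent. Under (i), the influence matrices have bounded absolute row sums by \eqref{eq:tail}, which gives (ii). For bounded degrees and marginals bounded below, spectral independence implies approximate tensorisation of entropy with a constant independent of $n$ \citep{CLV21,Blanca22}. This gives (iii).

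The implication from (iii) to (i) is classical on $\Z^d$ \citep{SZ92}, and the following argument covers our graphs. Work in any pinned model. Let $\E_l$ be conditional expectation given all spins but $l$, and let $\gamma$ be the gap of $\sum_l(I-\E_l)$. Projections at non-adjacent sites commute. By the detectability lemma \citep{AAV16}, the product $\Pi$ of all the $\E_l$, in any order, has norm at most $(1+\gamma/v(1)^2)^{-1/2}$ on centred functions.

Order the product by the classes of a proper colouring with at most $v(1)$ colours. If $F$ depends only on $X_i$, then $\Pi^tF$ depends only on the spins in $B_{tv(1)}(i)$. Let $F'$ depend on a single spin $k$ outside this ball. Each $\E_l$ with $l\ne k$ preserves the covariance with $F'$, and $\E_k$ acts trivially throughout the computation of $\Pi^tF$. Hence $\Cov(F,F')=\Cov(\Pi^tF,F')$, and covariances decay exponentially under every pinning. Since conditional probabilities are at least $b$, so does $\iota(r)$, and \eqref{eq:single} gives (i).

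\end{document}
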